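\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Self-fulfilling volatility in a commodity game\\ with exponential utilities and a large forward position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A\"id, Bonesini, Callegaro and Campi introduced a game in which a producer and a consumer of a commodity control the drift and the volatility of their rates and hold opposite sides of a forward contract. To keep it tractable, they replaced expected utility by a variance penalty on the forward position. We study the game with exponential utility of total profit and unconstrained controls. We prove that, if the contract exceeds an explicit size $\lambda_c$, open-loop Nash equilibria exist in the Brownian filtration for every horizon and all nominal volatilities. Their payoffs fill an unbounded open sector, and the price variance that the players create just before delivery can be arbitrarily large. In a symmetric market with high adjustment costs and low nominal volatilities, and for contracts in an explicit range, the same preferences support agreement indifference prices in backwardation and in contango. For sufficiently small contracts, in contrast, payoffs and price variance are bounded over all equilibria. If operating profits are removed, the equilibrium is unique below $\lambda_c$ and there is a continuum of equilibria above it.
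\end{abstract}

\smallskip
\noindent\textbf{MSC2020 subject classification}: 91A15, 91G30, 60H10.

\section{Introduction}

How is the forward price of a commodity formed when both sides of the market have market power and can pay to change the uncertainty of their activity? \cite{ABCC} ask this question in a two-player stochastic differential game. A producer controls the drift and the volatility of her production rate, a consumer does the same for his consumption rate, and the spot price is affine in the two rates. The players are linked by a forward contract on $\lambda$ units, whose price is set by indifference. The model brings together the strategic view of forwards in \cite{AV}, the hedging pressure theory (see \cite{Hir}), and the volatility control of \cite{ACC}.

The natural criterion for such players is the expected utility of total profit. The authors of the model set it aside because, with controlled volatility, exponential utility produces equations of Monge--Amp\`ere type. They penalize instead the variance of the forward position alone. This gives a linear-quadratic McKean--Vlasov game in which both players behave as speculators. They find numerically that the risk premium goes to the more risk-averse player, and they expect that accounting for the risk in operating profits would only reverse its sign.

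In this paper we study the exponential utility game itself, with the same dynamics, profits, admissible strategies and open-loop notion of equilibrium. For large contracts it behaves very differently. Each player may create volatility in order to hedge against the volatility that both are expected to create later, and such expectations can be exactly fulfilled.

The existence results that we know of do not cover this game. Those for risk-sensitive nonzero-sum games, such as \cite{EH}, \cite{HM}, \cite{XZ} and \cite{Wang}, concern control of the drift. The linear-quadratic theory of \cite{SY} allows control of the volatility but is risk-neutral. Here the equilibrium conditions form a coupled forward-backward system with quadratic growth and unbounded data, and the forward volatility depends on the backward integrands and may vanish. Systems of quadratic BSDEs can fail to have a solution \citep{FdR}, and their well-posedness can depend on the product of risk aversion and position size \citep{KP}. For a game with drift control, \cite{Wang} recently constructed terminal conditions with several solutions. In that game a constant terminal condition has only one bounded solution, whereas the multiplicity found here needs no randomness in the data.

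That a derivative can create uncertainty was shown by \cite{BF}, for options in a competitive economy with sunspots in the sense of \cite{CS}. Our contract is a plain forward, our players are strategic, and they pay for the volatility they create. Our construction uses the idea of a self-generating set of continuation values from \cite{APS}, and the tangential motion of such values along a curve from \cite{San}.

\paragraph{Mathematical results.}
In the notation of \cite{ABCC}, recalled in Section~\ref{sec:model}, let
\begin{equation}\label{eq:lc}
\lambda_c=\frac12\min\Big\{\frac1{\rho_p}\sqrt{\frac{\ell_p}{\eta_c}},\ \frac1{\gamma\rho_c}\sqrt{\frac{\ell_c}{\eta_p}}\Big\}.
\end{equation}
Theorem~\ref{thm:main} shows that for $|\lambda|>\lambda_c$ the game has exact Nash equilibria in pure strategies on the original probability space, and that their payoffs contain a translated open sector. No smallness or monotonicity condition is needed for this. Theorem~\ref{thm:small} shows that a threshold is really present: for sufficiently small $|\lambda|$, the equilibrium payoffs form a bounded set. For comparable players with equal risk aversions this holds up to $\lambda_c/\sqrt2$. When operating profits are removed, $\lambda_c$ is the exact threshold for uniqueness. We do not settle existence in the full noisy model for $|\lambda|\le\lambda_c$.

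\paragraph{Economic insights.}
First, formula \eqref{eq:lc} compares the volatility control cost of \emph{one} player with the risk aversion of the \emph{other}. Beyond this size, a market can be calm until an arbitrarily short time before delivery and then have an arbitrarily large price variance, even without fundamental noise. Second, preferences need not determine the sign of the risk premium. Corollary~\ref{cor:premium} gives symmetric markets, with high adjustment costs and low nominal volatilities, in which both signs occur for the same contract size. In these markets no rule for the sign, reversed or not, can hold without a selection among equilibria.

\paragraph{Organization of the paper.}
Section~\ref{sec:model} presents the game and Section~\ref{sec:nash} the results. Section~\ref{sec:proof} constructs the equilibria. Section~\ref{sec:size} treats the risk premium and small contracts. Two auxiliary results are proved in the appendices.

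\paragraph{Notations.}
The players are $i\in\{1,2\}$, and $j=3-i$ is the opponent of $i$. We write $\tau=T-t$ and $\partial_m=\partial/\partial x_m$. For a vector, $\jb{R}=(1+|R|^2)^{1/2}$; for a process, $\jb{S}_t$ is the quadratic variation. Positive constants $c,C$ may change from line to line.

\section{The model}\label{sec:model}

\subsection{Market model}
Let $W=(W_1,W_2)$ be a Brownian motion on $[0,T]$ with its augmented natural filtration $(\mathcal F_t)$. In \cite{ABCC} the spot price is $S=s_0-\rho_pq+\gamma\rho_cc$, where $q$ and $c$ are the production and consumption rates. The producer earns $qS$ and the consumer earns $c(p_0+p_1S)-\gamma c(S+\delta)$, with $\gamma>p_1$. They pay quadratic costs, with coefficients $k_p,k_c$ for the drifts and $\ell_p,\ell_c$ for moving the volatilities away from the nominal levels $\sigma_p,\sigma_c$. Their risk aversions are $\eta_1=\eta_p$ and $\eta_2=\eta_c$.

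We measure the rates in units of price, $x_1=\rho_pq$ and $x_2=\gamma\rho_cc$, and set
\begin{align*}
\omega_1&=\frac1{\rho_p},& a_1&=s_0,& (k_1,\ell_1)&=\frac{(k_p,\ell_p)}{\rho_p^2},&\sigma_1&=\rho_p\sigma_p,\\
\omega_2&=\frac{\gamma-p_1}{\gamma\rho_c},& a_2&=\frac{p_0-\gamma\delta}{\gamma-p_1}-s_0,&(k_2,\ell_2)&=\frac{(k_c,\ell_c)}{\gamma^2\rho_c^2},&\sigma_2&=\gamma\rho_c\sigma_c .
\end{align*}
The letters $c,p,\delta$ are now free for other uses. Unless stated otherwise, $\omega_i,k_i,\ell_i,\eta_i>0$ and $\sigma_i\ge0$.

A strategy of player $i$ is a progressively measurable $\R^2$-valued process $\alpha_i=(u_i,z_i)$ with $\E\int_0^T|\alpha_i|^2dt<\infty$. The initial state is deterministic, and
\[
dx_i=u_i\,dt+z_i\,dW_i,\qquad S=s_0-x_1+x_2 .
\]
The operating profit is $\Pi_i(x)=\omega_ix_i(a_i-x_i+x_j)$. The producer sells $\lambda$ units forward for the total amount $F$. The total profits are then $P_1+F-\lambda s_0$ and $P_2-F+\lambda s_0$, where
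\[
P_i=\int_0^T\Big(\Pi_i(x)-\frac{k_i}2u_i^2-\frac{\ell_i}2(z_i-\sigma_i)^2\Big)dt+\lambda\big(x_i(T)-x_j(T)\big).
\]
Constants do not affect choices under exponential utility, so player $i$ maximizes
\[
J_i(\alpha_i;\alpha_j)=-\frac1{\eta_i}\log\E\big[e^{-\eta_iP_i}\big]\in[-\infty,\infty).
\]

\begin{definition}
A pair of strategies is an \emph{$\varepsilon$-Nash equilibrium} if, for $i=1,2$, $J_i(\alpha_i;\alpha_j)$ is finite and $J_i(\alpha_i';\alpha_j)\le J_i(\alpha_i;\alpha_j)+\varepsilon$ for every strategy $\alpha_i'$. For $\varepsilon=0$ it is a \emph{Nash equilibrium}. Its \emph{payoff} is $J=(J_1,J_2)$.
\end{definition}

\subsection{The riskless benchmark}
Let $\mathsf K=\operatorname{diag}(k_i)$, $\mathsf \Omega=\operatorname{diag}(\omega_i)$ and $\mathsf A=\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$. Define $\pi(t,x)=G(t)x+g(t)$ by
\begin{equation}\label{eq:ric}
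G'+G\mathsf K^{-1}G=\mathsf{\Omega A},\quad G(T)=0,\qquad g'+G\mathsf K^{-1}g=-\mathsf\Omega a,\quad g(T)=(\lambda,\lambda).
\end{equation}
The solution is global, since $H=-\mathsf\Omega^{-1}G$ solves the standard regulator equation $H'=H\mathsf K^{-1}\mathsf\Omega H-\mathsf A$. Let $V_i$ be the quadratic polynomial in $x$ that solves
\begin{equation}\label{eq:V}
\partial_tV_i+\mathsf K^{-1}\pi\cdot\nabla V_i+\Pi_i-\frac{\pi_i^2}{2k_i}=0,\qquad V_i(T,x)=\lambda(x_i-x_j).
\end{equation}
Along the path $\dot x=\mathsf K^{-1}\pi(t,x)$ we have $\dot\pi_i=-\partial_i\Pi_i$ and $\pi_i(T)=\lambda$. By concavity and Jensen's inequality, this path with $z=0$ is a Nash equilibrium when $\sigma=0$. We denote its payoff $V(0,x(0))$ by $V^\lambda$ and its spot price by $S^\circ$. For general $\sigma$, the same pair of strategies has payoffs $V_i^\lambda-\ell_i\sigma_i^2T/2$ and is an $\varepsilon$-Nash equilibrium with $\varepsilon=\max_i\ell_i\sigma_i^2T/2$.

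\subsection{Equilibrium forward agreement}
Let $J^0=(J_1^0,J_2^0)$ be the reservation levels of the players, that is, what they expect to obtain without a contract.

\begin{definition}
The amount $F$ is an \emph{agreement indifference price} for the quantity $\lambda$ if some Nash equilibrium of the game with that quantity satisfies
\[
J_1+F-\lambda s_0=J_1^0,\qquad J_2-F+\lambda s_0=J_2^0 .
\]
The \emph{risk premium} is $F/\lambda-\E[S_T]$, computed in that equilibrium.
\end{definition}

\section{Nash equilibria}\label{sec:nash}

\subsection{Main results}
Set
\[
\kappa_i=\frac{\eta_i\lambda^2}{\ell_i+\eta_i\lambda^2},\qquad
\Phi_i(s)=\eta_j(s+\kappa_i)^2-\eta_i(1-\kappa_i)s,\qquad
\lambda_i=\frac12\sqrt{\frac{\ell_i}{\eta_j}},
\]
so that $\lambda_c=\min(\lambda_1,\lambda_2)$. We call a sector
\[
\cC=\{R\in\R^2:\ s_-R_1<R_2<s_+R_1\},\qquad 0<s_-<s_+<\infty,
\]
\emph{admissible} if $\Phi_1>0$ on $[0,s_+]$ and $\Phi_2>0$ on $[0,1/s_-]$. For $\lambda\ne0$ we have $\Phi_i(0)>0$, and $\Phi_i(s)/s$ is smallest at $s=\kappa_i$. Hence $\Phi_i>0$ on $[0,\infty)$ if and only if $|\lambda|>\lambda_i$. It follows that admissible sectors exist when $|\lambda|>\lambda_c$, and that all sectors are admissible when $|\lambda|>\max(\lambda_1,\lambda_2)$.

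\begin{theorem}\label{thm:main}
Let $|\lambda|>\lambda_c$, let $\cC$ be an admissible sector and let $\varepsilon\in(0,T)$.
\begin{enumerate}
\item There are $\widehat J\in\R^2$ and $c,C>0$ such that, for every $R\in\cC$, the game has a Nash equilibrium with payoff $\widehat J-R$, in which
\[
|z_i|\le2\sigma_i+\varepsilon\ \text{ on }[0,T-\varepsilon],\qquad
\E\big[\jb S_T-\jb S_{T-\varepsilon}\big]\ge c|R|-C .
\]
\item There is $k_0$, independent of $\sigma$ and $\varepsilon$, with the following property. Let $k_1,k_2\ge k_0$ and let $\mathcal Y\subset\cC$ be compact. If $|\sigma|$ is small enough, then for every $R\in\mathcal Y$ the game has a Nash equilibrium with payoff $V^\lambda-R$ and $|\E[S_T]-S_T^\circ|\le\varepsilon$.
\end{enumerate}
\end{theorem}

We say that the market is \emph{symmetric and at rest} if $\omega_1=\omega_2=\omega$, $k_1=k_2=k$ and $a_1=a_2=x_1(0)=x_2(0)>0$. The initial production rate is then $q_0=\omega x_1(0)$. The parameters $\eta_i,\ell_i,\sigma_i$ may differ between the players.

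\begin{corollary}\label{cor:premium}
Suppose that the market is symmetric and at rest, that $\max(\lambda_1,\lambda_2)<\lambda<q_0T$, and that $k$ is large enough. Then $g_*=V_1^\lambda-V_1^0=V_2^\lambda-V_2^0$ is positive. Take any reservation levels such that $J^0\to V^0$ as $\sigma\to0$. For $|\sigma|$ small enough, every $F$ with $|F-\lambda s_0|\le g_*/2$ is an agreement indifference price for $\lambda$, supported by an equilibrium with $\lambda|\E[S_T]-s_0|\le g_*/4$. In particular, the risk premium takes both signs.
\end{corollary}

\begin{theorem}\label{thm:small}
\begin{enumerate}
\item There is $\lambda_0>0$, depending only on the $\eta_i,\ell_i,\omega_i$, with the following property. If $|\lambda|<\lambda_0$, there is $C$ such that every $\varepsilon$-Nash equilibrium, $\varepsilon\ge0$, satisfies
\[
|J_1|+|J_2|+\E\jb S_T\le C(1+\varepsilon).
\]
If $\eta_1=\eta_2$ and $1/12<\omega_1/\omega_2<12$, one can take $\lambda_0=\lambda_c/\sqrt2$.
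\item Suppose that $\omega_1=\omega_2=0$. If $|\lambda|<\lambda_c$, the only Nash equilibrium is $u_i=\lambda/k_i$, $z_i=(1-\kappa_i)\sigma_i$. If $|\lambda|>\lambda_c$, part 1 of Theorem~\ref{thm:main} holds.
\end{enumerate}
\end{theorem}

\subsection{Comments}
\begin{enumerate}
\item The mechanism is easiest to see when $\omega_i=\sigma_i=0$. Suppose that the players expect certainty-equivalent losses $R=(R_1,R_2)$ over the remaining time, and that $R$ has martingale part $-b\,dW_m$, with $b\in\R^2$. Through the forward, player $m$ can hedge this risk with his or her own rate, and chooses $\lambda z_m=-\kappa_mb_m$. This has a cost, and it passes risk to the other player $m'=3-m$. The losses are thereby realized at the rate $d^m(b)\in\R^2$, where
\begin{equation}\label{eq:d}
d^m_m(b)=\tfrac12\eta_m(1-\kappa_m)b_m^2,\qquad d^m_{m'}(b)=\tfrac12\eta_{m'}(b_{m'}+\kappa_mb_m)^2 .
\end{equation}
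The expectation is fulfilled if $dR=-d^m(b)\,dt-b\,dW_m$ can be steered to $R_T=0$ almost surely. In an admissible sector this is possible.

\item The threshold is not extreme. The numerical section of \cite{ABCC} uses $\rho_p=\gamma\rho_c=0.5$ and $q_0T=100$. With volatility control costs $5$ and risk aversions $0.01$, formula \eqref{eq:lc} gives $\lambda_c\approx22$. That market is symmetric and at rest, but we do not claim that it meets the conditions on $k$ and $\sigma$ in Corollary~\ref{cor:premium}.

\item For $\sigma\ne0$ and $\omega_i>0$ we have no exact equilibrium at $\lambda=0$. This is why Corollary~\ref{cor:premium} is stated for all reservation levels close to $V^0$. For $\sigma=0$, $V^0$ is itself an equilibrium payoff.

\item All statements concern open-loop equilibria. We do not solve the Monge--Amp\`ere system for feedback equilibria.
\end{enumerate}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

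\subsection{The solution approach}
The first-order condition for $z_i$ involves the volatility of the certainty equivalent of player $i$. We do not compute this certainty equivalent backward from the payoff. We prescribe a pessimistic version of it, for which the first-order conditions can be solved, and keep the discrepancy in an account $R$, called the \emph{reserve}. Just before delivery the players spend the reserve exactly, by creating volatility. The steps are the following:
\begin{itemize}
\item[1)] we find feedbacks that drive the reserve to zero;
\item[2)] we define the pessimistic values and a forward-backward system;
\item[3)] we solve that system on $[0,T]$;
\item[4)] we show that the reserve vanishes at $T$ and verify optimality.
\end{itemize}
Fix a unit vector $e\in\cC$. In this section $c$ and $C$ depend only on the model, on $\cC$ and on $e$. They depend on $k_i$ and $\sigma_i$ only through upper bounds for $1/k_i$ and $\sigma_i$.

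\subsection{Preliminary results}
The following sufficient condition is proved in Appendix~\ref{app:ver}.

\begin{theorem}[Verification Theorem]\label{thm:ver}
Fix a pair of strategies and a player $i$. Suppose that there are a constant $J$, a probability $\Q$, a continuous adapted process $p_i$ and progressive $\R^2$-valued processes $\theta_i,Z_i$, with $\int_0^T|\theta_i|^2dt<\infty$, such that:
\begin{itemize}
\item[i)] $d\Q/d\PP=e^{-\eta_i(P_i-J)}$, and $W^\Q=W+\eta_i\int\theta_i\,dt$ is a $\Q$-Brownian motion;
\item[ii)] $dp_i=-\partial_i\Pi_i(x)\,dt+Z_i\cdot dW^\Q$ and $p_i(T)=\lambda$, where $Z_i$ is bounded and $\sup_t|p_i|$ has all moments under $\Q$;
\item[iii)] $k_iu_i=p_i$ and $\ell_i(z_i-\sigma_i)=Z_{ii}-\eta_ip_i\theta_{ii}$.
\end{itemize}
Then $\alpha_i$ is a best response to $\alpha_j$, and $J_i=J$. This also holds for $\omega_i=0$ if $Z_i=0$.
\end{theorem}

\begin{lemma}\label{lem:det}
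We have $G_{ij}\ge0$, $G_{ii}+G_{ij}\le-c\tau$ and $|G|+|\nabla^2V_i|\le C\tau$. Moreover,
\[
|\pi_i-\lambda|+|\partial_iV_i-\lambda|+|\partial_jV_i+\lambda|\le C\tau(1+|x|),\qquad
|\partial_iV_i-\pi_i|\le\frac{C\tau(1+\tau|x|)}{\min(k_1,k_2)} .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:ric}, $dG_{ij}/d\tau=(G_{11}/k_1+G_{22}/k_2)G_{ij}+\omega_i$, so $G_{ij}\ge0$. The vector $y$ of row sums of $G$ solves the cooperative linear system $dy/d\tau=G\mathsf K^{-1}y-(\omega_1,\omega_2)$ with $y=0$ at $\tau=0$. Hence $y_i\le-c\tau$.

The coefficients of $\pi$ and $V_i$ are smooth in $(t,1/k_1,1/k_2)$, up to $1/k_i=0$. With the terminal conditions, this gives all the other bounds except the last. The function $\partial_iV_i-\pi_i$ is affine in $x$ and vanishes at $\tau=0$. Its linear part vanishes there to second order, because $\partial_t\nabla\partial_iV_i(T)=-\nabla\partial_i\Pi_i$ is the $i$-th row of $G'(T)$. It also vanishes when $\mathsf K^{-1}=0$, since then $V_i=\lambda(x_i-x_j)+\tau\Pi_i$ and $\pi_i=\lambda+\tau\partial_i\Pi_i$. Taylor's formula gives the last bound.
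\end{proof}

\subsection{First step: how to spend a reserve}
We use three vector fields $v^0,v^1,v^2$. The field $v^n$ is driven by $W_{m_n}$, where $m_0=m_1=1$ and $m_2=2$. Recall $d^m$ from \eqref{eq:d}.

\begin{lemma}\label{lem:fields}
Let $C_0>0$. There are $\varepsilon_0>0$, a positive function $\Psi\in C^2(\cC)$ and Lipschitz fields $v^n:\R^2\to\R^2$ with the following properties.
\begin{itemize}
\item[i)] $|v^n|\le\min(1,|R|)$, $|\nabla v^n|\le C/\jb R$ and $|v^n_{m_n}|\ge c|v^n|$. The fields have no common zero in $\cC$.
\item[ii)] For every $A$, the set $\{\Psi\le A\}\cup\{0\}$ is compact. The closed ball of radius $\varepsilon_0$ around $e$ lies in $\cC$.
\item[iii)] Let $R\in\cC$, let $b$ be a multiple of $v^n(R)$, and let $\varpi\ge0$ and $B\in\R^2$ satisfy
\begin{equation}\label{eq:B}
|B-\varpi e+d^{m_n}(b)|\le\varepsilon_0(\varpi+|b|^2).
\end{equation}
Then, for every real $\varphi$ with $|\varphi|\le C_0(1+|b|)$,
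\[
\nabla\Psi\cdot(B+\varphi b)+\tfrac12b^\top\nabla^2\Psi\,b\le C(1+\varpi)-c|b|^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $R=y_1(1,s_-)+y_2(1,s_+)$ with $y_1,y_2>0$, and let
\[
\Gamma(R)=\frac{y_1^2}{y_2}+\frac{y_2^2}{y_1}.
\]
This function is convex and homogeneous of degree one, and
\begin{equation}\label{eq:Gam}
c\le\Gamma/|R|\le|\nabla\Gamma|\le C(\Gamma/|R|)^2 .
\end{equation}
The curve $\{\Gamma=1\}$ is the loop of the folium of Descartes, with its corner at the origin. In the coordinates $y$ its closure consists of the regular arc $(s,s^2)/(1+s^3)$, $0\le s\le1$, and its mirror image. So its curvature is bounded. Let $\nu=\nabla\Gamma/|\nabla\Gamma|$ and let $\nu^\perp$ be its rotation by a right angle. By scaling,
\begin{equation}\label{eq:curv}
(\nu^\perp)^\top\nabla^2\Gamma\,\nu^\perp\le C|\nabla\Gamma|/\Gamma .
\end{equation}
The gradient in $y$ is a positive multiple of $\big(y_2(2y_1^3-y_2^3),\,y_1(2y_2^3-y_1^3)\big)$, which vanishes in the closed quadrant only at $0$. Hence $|\nabla\nu|\le C/|R|$.

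We claim that, for some $c_0>0$,
\begin{equation}\label{eq:turn}
\max_{m=1,2}\ \nu\cdot d^m(\nu^\perp)\ge2c_0\quad\text{on }\cC .
\end{equation}
Since $\nu\cdot R>0$, the vector $\nu$ lies in the compact set of unit vectors with $\max_\pm\nu\cdot(1,s_\pm)\ge0$. It suffices to prove positivity on this set. There are three cases.
\begin{itemize}
\item If $\nu_1,\nu_2>0$, then $\nu\cdot d^1(\nu^\perp)\ge\frac12\eta_1(1-\kappa_1)\nu_1\nu_2^2>0$.
\item If $\nu_1\le0$, then $\nu$ is a positive multiple of $(-s,1)$ with $0\le s\le s_+$, and $(-s,1)\cdot d^1(1,s)=\Phi_1(s)/2>0$.
\item If $\nu_2\le0$, then $\nu$ is a positive multiple of $(1,-s)$ with $0\le s\le1/s_-$, and $(1,-s)\cdot d^2(s,1)=\Phi_2(s)/2>0$.
\end{itemize}
This proves \eqref{eq:turn}.

Choose $\Gamma_0$ so that the right side of \eqref{eq:curv} is at most $c_0|\nabla\Gamma|/2$ when $\Gamma>\Gamma_0$. The open sets
\[
O_0=\{R\in\cC:\Gamma<2\Gamma_0\},\qquad O_m=\{R\in\cC:\Gamma>\Gamma_0,\ \nu\cdot d^m(\nu^\perp)>c_0\},\quad m=1,2,
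\]
cover $\cC$. Define
\[
v^0=\frac{\operatorname{dist}(R,\R^2\setminus O_0)}{\jb R}\,\frac R{|R|},\qquad
v^m=\frac{\operatorname{dist}(R,\R^2\setminus O_m)}{\jb R}\,\nu^\perp ,
\]
extended by zero. The distances are at most $|R|$, and $|\nu\cdot d^m(\nu^\perp)|\le C|\nu^\perp_m|$. This gives i).

Take $\varepsilon_0\le c_0/4$ so small that the ball in ii) lies in $\cC$. Under \eqref{eq:B} we can write $B=B'-d^{m_n}(b)+B''$ with $|B'-\varpi e|\le\varepsilon_0\varpi$ and $|B''|\le\varepsilon_0|b|^2$. Convexity and homogeneity give $\nabla\Gamma\cdot B'\le\Gamma(B')\le C\varpi$. Let $\Psi=\Lambda(\Gamma)$, where $\Lambda$ is $C^2$, $\Lambda(0)=0$, and $\Lambda'$ lies between two positive constants. Then ii) holds.

For $n=1,2$ we have $\nabla\Gamma\cdot b=0$. The left side in iii) is therefore at most
\[
\Lambda'(\Gamma)\big(C\varpi-\tfrac12c_0|\nabla\Gamma||b|^2\big).
\]
For $n=0$ we have $\nabla^2\Gamma\,b=0$ and $|\nabla\Gamma\cdot b|=|b|\Gamma/|R|$. By \eqref{eq:Gam}, the left side is at most
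\[
C\Lambda'(\Gamma)(1+\varpi)+\big(C_1\Lambda'(\Gamma)+\tfrac12\Lambda''(\Gamma)\big)(\Gamma/|R|)^2|b|^2,
\]
with $C_1$ independent of $\Lambda$. Choosing $\Lambda''=-(2C_1+2)\Lambda'$ on $[0,2\Gamma_0]$ completes the proof.
\end{proof}

\subsection{Second step: the candidate equilibrium}
The construction has large parameters $M,L\ge1$, small parameters $\delta,\vartheta\in(0,1]$, a time $h\in(0,2T]$ and a rate $\mu>0$. Throughout, $M$ and $L$ exceed, and $\delta$ is below, constants of the type $c,C$. Constants $C_M$ may also depend on $M$, constants $C_L$ on $M$ and $L$, and constants $C_h$ on $M$, $L$ and $h$. With $\bar\sigma=|\sigma|+\delta$, we require
\begin{equation}\label{eq:par}
\frac{hL}{\min(k_1,k_2)}\le c,\qquad \vartheta\le\frac1{C_L},\qquad
\mu\ge C_L\frac{\bar\sigma^2}\delta+C_h\one_{\{h<2T\}},
\end{equation}
where $c$ is small enough and $C_L,C_h$ are large enough for the estimates below. Put $h'=\min(\delta,h/2,1/\mu)$. The parameters are chosen at the end of the third step.

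\paragraph{Pessimistic values.}
Let $N$ be a norm on $\R^2$, smooth away from $0$ and even in each variable, whose unit ball is a square with slightly rounded corners. Then $x_m\partial_mN\ge0$, and $\partial_mN$ vanishes unless $|x_m|$ is nearly as large as $|x_{3-m}|$ or larger. By Lemma~\ref{lem:det}, if the rounding is slight enough, $\operatorname{sign}(x_m)(Gx)_m\le-c\tau|x|$ on the support of $\partial_mN$.

Let $\phi$ be smooth, with $\phi=0$ on $[0,1]$, $0\le\phi''\le1$, and $\phi''=1$ on $[2,\infty)$. Let $\chi_0$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. Define
\begin{gather*}
\xi=\frac{\tau N(x)}L,\qquad f=\frac{ML^2}\tau\phi(\xi),\qquad w=f+\mu\tau,\\
\chi=\chi_0(\xi)\chi_0(4\tau/h),\qquad \widetilde V_i=\chi V_i,\qquad U_i=\widetilde V_i-e_iw .
\end{gather*}
For $h=2T$ there is no cutoff in time. We have $\partial_mf=ML\phi'(\xi)\partial_mN$ and $-\partial_tf=ML^2\tau^{-2}(\xi\phi'-\phi)$. Since $\phi'^2\le2\phi$, it follows that
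\begin{equation}\label{eq:f}
\begin{gathered}
|\nabla^lf|\le CM\tau|x|^{2-l}\quad(l\le3),\qquad|\nabla f|^2\le CM\tau f,\qquad0\le-\partial_tf\le CM|x|^2,\\
\min(f/\tau,-\partial_tf)\ge cM|x|^2\quad\text{when }\xi\ge3 .
\end{gathered}
\end{equation}

The adjoint process will be $p=\pi(t,x)+r$ with $|r|\le\delta$. Since $L$ is large, the choice of $N$ gives
\begin{equation}\label{eq:sign}
p_m\partial_mf\le0,\qquad\text{and}\qquad cL\le c\tau|x|\le|p_m|\le C\tau|x|\ \text{ where }\partial_mf\ne0 .
\end{equation}
The coefficient of $z_m$ in the first-order condition will be
\[
D_m=\ell_m-G_{mm}+\eta_mp_m\partial_mU_m .
\]
The purpose of $f$ and $\chi$ is to keep it positive. Indeed, $\partial_mU_m=\chi\partial_mV_m+V_m\partial_m\chi-e_m\partial_mf$. On the support of $\chi$, Lemma~\ref{lem:det} and \eqref{eq:par} give
\[
\eta_mp_m\partial_mV_m\ge-\tfrac14\eta_m(\partial_mV_m-p_m)^2\ge-\ell_m/2 .
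\]
For $3\le\xi\le4$ we have $\tau|V_m|\le CL^2$ and $\phi'\ge1$, so $|V_m\partial_m\chi|\le(C/M)|\partial_mf|$. Therefore
\begin{equation}\label{eq:D}
D_m\ge\tfrac12\ell_m+\tfrac12\eta_me_m|p_m\partial_mf| .
\end{equation}

\paragraph{The system.}
The forward variables are $x,Y\in\R^2$, and the backward variables are $r\in\R^2$ and $\zeta\in\R^{2\times2}$. The reserve is
\[
R=Y-w(t,x)e .
\]
In all the coefficients below, $r$ and $\zeta$ are replaced by their projections on the balls of radii $\delta$ and $\delta\tau^{1/4}$. These projections will turn out to be inactive.

Let $n(t)=\lfloor\log(1/\tau)\rfloor\bmod3$. Let $(b_{im})$ be the matrix whose column $m_{n(t)}$ is
\begin{equation}\label{eq:b}
b=\sqrt{\vartheta/\tau}\;\big(1-\tau|x|/\delta\big)^+\,\one_{\{\tau<h'\}}\;v^{n(t)}(Y-\mu\tau e)
\end{equation}
and whose other column is zero. Where $b\ne0$ we have $\chi=1$ and $f=0$, so the argument of $v^{n(t)}$ is $R$. Define
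\begin{equation}\label{eq:z}
u_m=\frac{p_m}{k_m},\qquad z_m=\frac{\ell_m\sigma_m+\zeta_{mm}-\eta_mp_mb_{mm}}{D_m},\qquad\theta_{im}=z_m\partial_mU_i+b_{im},
\end{equation}
and, with $\theta_i=(\theta_{i1},\theta_{i2})$,
\begin{align*}
\Delta_i&=\Pi_i-\frac{p_i^2}{2k_i}+\partial_t\widetilde V_i+u\cdot\nabla\widetilde V_i,&
E_i&=\frac12\sum_mz_m^2\partial_{mm}\widetilde V_i-\frac{\ell_i}2(z_i-\sigma_i)^2-\frac{\eta_i}2|\theta_i|^2,\\
Z_{im}&=G_{im}z_m+\zeta_{im},&
\beta_i&=-(G\mathsf K^{-1}r)_i+\eta_iZ_i\cdot\theta_i .
\end{align*}
With $\psi=\min(1,\jb Y/w)$, another truncation that will be inactive, the system is
\begin{equation}\label{eq:sys}
\left\{\begin{aligned}
dx_m&=u_m\,dt+z_m\,dW_m,\\
dY_i&=(\psi\Delta_i+E_i)\,dt+\textstyle\sum_m(e_iz_m\partial_mf-b_{im})\,dW_m,&&Y(0)=R_0+w(0,x(0))e,\\
dr_i&=\beta_i\,dt+\textstyle\sum_m\zeta_{im}\,dW_m,&&r(T)=0,
\end{aligned}\right.
\end{equation}
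where the initial reserve $R_0\in\cC$ is arbitrary.

\subsection{Third step: well-posedness of the system}
We use a version of the weak coupling argument of \cite{Ant} and \cite{PT} that allows a singularity at $T$. It is proved in Appendix~\ref{app:fb}. A hat denotes the difference between the values at two points $(X,r,\zeta)$, at the same time $t$.

\begin{lemma}\label{lem:fb}
Let $K\ge1$ and $\mathsf n(t)^2=\frac1{20\tau}+\varsigma(t)$, where $\varsigma\ge0$, $\int_0^T\varsigma\le K$ and $\tau\varsigma\le K$. Let $\mathsf B,\Sigma,\beta$ be Borel functions of $(t,X,r,\zeta)$, with $\mathsf B(t,0,0,0)$ locally bounded on $[0,T)$, such that
\begin{align*}
|\widehat\Sigma|&\le\mathsf n(|\widehat X|+|\hat r|)+K|\hat\zeta|,&|\Sigma|&\le\mathsf n,\\
|\widehat{\mathsf B}|&\le\mathsf n^2(|\widehat X|+|\hat r|)+K\mathsf n|\hat\zeta|,\\
|\hat\beta|&\le\epsilon\tau^{-1/4}|\widehat X|+\mathsf n^2|\hat r|+\mathsf n|\hat\zeta|,&|\beta(t,X,0,0)|&\le\epsilon\tau^{-1/4}.
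\end{align*}
There is $K'\ge1$, depending only on $K$ and $T$, such that if $K'\epsilon\le1$, then for every $X_0$ the system
\[
dX=\mathsf B\,dt+\Sigma\,dW\ \text{ on }[0,T),\qquad dr=\beta\,dt+\zeta\,dW,\quad r_T=0,
\]
has an adapted solution with $|r_t|\le K'\epsilon$ and $|\zeta_t|\le K'\epsilon\tau^{1/4}$.
\end{lemma}

The drift of $Y$ is quadratic in $x$, so we apply the lemma to $X=(x,\varrho)$, where
\[
\varrho=\Theta(Y)=Y\jb Y^{-1/2}.
\]
The map $\Theta$ is a diffeomorphism of $\R^2$, with $|\nabla^l\Theta|\le C\jb Y^{1/2-l}$ for $l\le3$ and $|(\nabla\Theta)^{-1}|\le C\jb Y^{1/2}$. Thus a function whose gradient in $Y$ is $O(\jb Y^{-1/2})$ is Lipschitz in $\varrho$. For a coefficient $A$, let $[A]$ be the sum of its supremum and its Lipschitz constant in $(x,\varrho,r)$, at fixed $t$ and uniformly in $\zeta$. Then $[\nabla\Theta]+[\nabla^2\Theta]\le C$. Write $\one=\one_{\{\tau<h\}}$.

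\paragraph{Sub-step 3.1: the volatilities.}
First consider the region where $\chi=0$. There $D_m=\ell_m-G_{mm}+\eta_me_my$, with $y=|p_m|\varphi$ and $\varphi=|\partial_mf|$. The function $\varphi$ is smooth and nonnegative. Taylor's formula and \eqref{eq:f} give
\[
0\le\varphi-s|\nabla\varphi|+CM\tau s^2/|x|\qquad\text{for }0\le s\le|x|/2 .
\]
Taking $s=c(\varphi|x|/(M\tau))^{1/2}$ yields $|\nabla\varphi|^2\le CM\tau\varphi/|x|$. By \eqref{eq:sign}, we get $|p_m\nabla\varphi|^2+\varphi^2\le C_My$, hence $|\nabla_{x,r}y|^2\le C_My$. So $1/D_m$ and $y/D_m$ are bounded, with their gradients, by $C_M$. Now $\partial_mf/D_m=-y/(p_mD_m)$, and $|p_m|\ge cL$ on its support. So this function and its gradient are bounded by $C_M/L$.

The remaining region is contained in $\{\tau<h,\ \xi\le4\}$. There $p$, $\nabla f$, $\nabla\widetilde V_i$, $\nabla^2\widetilde V_i$ and their gradients in $(x,r)$ are bounded by $C_L$. This follows from $\tau|V_i|+|\nabla V_i|\le C_L$ and $|\nabla^l\chi|\le C\tau^l$. Finally, Lemma~\ref{lem:fields} gives $[b]+[p_mb]\le C\sqrt{\vartheta/\tau}$, because $\tau\le\delta$ and $\mu\tau\le1$ where $b\neq0$. With \eqref{eq:D} we obtain
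\begin{equation}\label{eq:zth}
[z]\le C_M,\quad[\theta]\le\frac{C_M}L\quad(\tau\ge h),\qquad\quad
[z]+[\theta]\le C_L\big(\bar\sigma+\sqrt{\vartheta/\tau}\big)\quad(\tau<h).
\end{equation}
The volatility of $Y$ is $z_m\partial_m\widetilde V_i-\theta_{im}$, and it obeys the same bounds. By \eqref{eq:sign} and \eqref{eq:D}, this volatility and $z$ are $C$-Lipschitz in $\zeta$. The matrix $\theta$ is $(C+C_L\one)$-Lipschitz in $\zeta$.

\paragraph{Sub-step 3.2: the forward drift.}
The drift of $x$ is $C$-Lipschitz. The term $\nabla\Theta\,E$ and the It\^o correction in $d\varrho$ are quadratic in the quantities just estimated. Their Lipschitz constants are at most $C_M+C_L\one(1+\vartheta/\tau)$ in $(x,\varrho,r)$, and $C_M+C_L\one(1+\sqrt{\vartheta/\tau})$ in $\zeta$.

It remains to treat $\psi\nabla\Theta\,\Delta$. We distinguish three regions.
\begin{itemize}
\item If $\xi\ge3$, then $\tau|x|\ge c$, $|V_i|\le C\tau|x|^2$, $|\nabla^l\chi|\le C|x|^{-l}$ and $|\nabla^l\partial_t\chi|\le C\tau^{-1}|x|^{-l}$. Hence $|\Delta|\le C|x|^2$ and $|\nabla_{x,r}\Delta|\le C|x|$.
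\item If $\xi\le3$ and $\tau\le3h/4$, then $\chi=1$, and \eqref{eq:V} gives $\Delta_i=\mathsf K^{-1}r\cdot\nabla V_i-(\pi_ir_i+r_i^2/2)/k_i$. Hence $|\Delta|\le C_L\delta$ and $|\nabla_{x,r}\Delta|\le C_L$.
\item The region $\xi\le3$, $\tau\ge3h/4$ is compact, and it is empty if $h=2T$. There $|\Delta|+|\nabla_{x,r}\Delta|\le C_h$.
\end{itemize}
By \eqref{eq:f} and the choice of $\mu$ in \eqref{eq:par}, we have everywhere
\begin{equation}\label{eq:Delta}
|\Delta|\le\frac CM\min\Big(\frac w\tau,-\partial_tw\Big),\qquad|\nabla_{x,r}\Delta|\le C\sqrt{w/\tau}+C_L\one .
\end{equation}
Since $\psi w\le\jb Y$, the gradient of $\psi\nabla\Theta\,\Delta$ in $\varrho$ is at most $C\psi|\Delta|/\jb Y\le C/(M\tau)$. Since $\psi\jb Y^{-1/2}\le\min(1,w^{-1/2})$ and $|\nabla w|^2\le CM\tau w$, its gradient in $(x,r)$ is at most
\[
C\psi\jb Y^{-1/2}\Big(|\nabla_{x,r}\Delta|+|\Delta|\frac{|\nabla w|}w\Big)\le C\tau^{-1/2}+C_L\one .
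\]

\paragraph{Sub-step 3.3: the backward drift.}
For $\tau\ge h$, \eqref{eq:zth} gives $[Z_i\cdot\theta_i]\le C_M/L$. For $\tau<h$, the bounds $|G|\le C\tau$ and $|\zeta|\le\delta\tau^{1/4}$ give $[Z]\le C_L(\bar\sigma+\sqrt\vartheta)\tau^{1/4}$, while $[\theta]\le C_L(\bar\sigma\sqrt h+\sqrt\vartheta)\tau^{-1/2}$. Hence $[\eta_iZ_i\cdot\theta_i]\le\frac12\epsilon\tau^{-1/4}$, with
\begin{equation}\label{eq:eps}
\epsilon=\frac{C_M}L\one_{\{h<2T\}}+C_L(\bar\sigma+\sqrt\vartheta)(\bar\sigma\sqrt h+\sqrt\vartheta).
\end{equation}
The Lipschitz constant of $\beta$ in $\zeta$ is at most $C_M+C_L\one(1+\sqrt{\vartheta/\tau})$.

\paragraph{Sub-step 3.4: choice of the parameters.}
In the bounds required of $\mathsf n^2$, the coefficient of $1/\tau$ is at most $C/M+C_L\vartheta\le1/20$. So, if $\epsilon\le1$, the structural hypotheses of Lemma~\ref{lem:fb} hold with $\varsigma=C_M\tau^{-1/2}+C_L\one$ and $K=C_M+C_Lh$. We need \eqref{eq:par} and $K'\epsilon\le\delta$. Fix $M$, and use one of the following two choices.
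\begin{itemize}
\item[(A)] \emph{Arbitrary $k$ and $\sigma$.} Fix a small $\delta$. We will have $h<2T$ and $C_Lh\le1$, so that $K$ and $K'$ can be taken to depend on $M$ only. Choose $L$ large, then $h$ and $\vartheta$ small, and finally $\mu$ large.
\item[(B)] \emph{Large $k$ and small $\sigma$.} Use constants that are valid for all $k_i\ge1$ and $|\sigma|\le1$. Fix a large $L\ge TN(x(0))$ and take $h=2T$. The first condition in \eqref{eq:par} defines $k_0\ge1$. Take $\vartheta=\delta^2$, $|\sigma|\le\delta$ and $\mu=C_L\delta$. Then $K'$ does not depend on $\delta$ and $\epsilon\le C_L\delta^2$, so every small enough $\delta$ is suitable.
\end{itemize}
In both cases Lemma~\ref{lem:fb} gives a solution of \eqref{eq:sys} with $|r|\le\delta$ and $|\zeta|\le\delta\tau^{1/4}$. The projections are thus inactive. The parameters do not depend on $R_0$.

\subsection{Fourth step: Nash equilibrium strategies}

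\paragraph{The reserve stays in the sector.}
Let $m=m_{n(t)}$. It\^o's formula gives $dR=B\,dt-b\,dW_m$, where
\begin{gather*}
B_i=e_i\varpi+\psi\Delta_i+I_i,\qquad\varpi=-\partial_tw-u\cdot\nabla f,\\
I_i=\frac12\sum_lz_l^2\partial_{ll}U_i-\frac{\ell_i}2(z_i-\sigma_i)^2-\frac{\eta_i}2|\theta_i|^2 .
\end{gather*}
By \eqref{eq:f} and \eqref{eq:sign}, $\mu\le-\partial_tw\le\varpi\le\mu+C_M(1+|x|^2)$. By \eqref{eq:Delta}, $|\psi\Delta|\le C\varpi/M$.

If $b=0$, then $|I|\le C_L\bar\sigma^2$. If $b\ne0$, then $\nabla U_i=\nabla V_i$ and $\tau(1+|x|)\le2\delta$. Lemma~\ref{lem:det} and \eqref{eq:z} then give, up to errors bounded by $C(\delta|b|+\bar\sigma)$,
\begin{equation}\label{eq:approx}
z_m\approx-\kappa_mb_m/\lambda,\qquad\theta_{mm}\approx(1-\kappa_m)b_m,\qquad\theta_{m'm}\approx b_{m'}+\kappa_mb_m,\qquad z_{m'}\approx\theta_{im'}\approx0 .
\end{equation}
Also $|\nabla^2U_i|\le C\delta$, and $\ell_m\kappa_m^2/\lambda^2=\eta_m\kappa_m(1-\kappa_m)$. In all cases, therefore,
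\[
|I+d^m(b)|\le C\delta|b|^2+C_L\bar\sigma^2/\delta .
\]
By \eqref{eq:approx}, $|\eta_i\theta_{im}|\le C_0(1+|b|)$ where $b\ne0$, with $C_0$ independent of the parameters and of the fields. We use this $C_0$ in Lemma~\ref{lem:fields}. As $M$ is large, $\delta$ is small and $\mu$ satisfies \eqref{eq:par}, condition \eqref{eq:B} holds.

By Lemma~\ref{lem:fields}, until $R$ leaves $\cC$, the process
\begin{equation}\label{eq:super}
\Psi(R_t)+\int_0^t\big(c|b|^2-C(1+\varpi)\big)ds
\end{equation}
is a local supermartingale. Fix $t<T$. Then $\Psi(R)$ is almost surely bounded up to the minimum of $t$ and the exit time. So $R$ can leave $\cC$ by time $t$ only through the origin. By \eqref{eq:B}, the drift of $R_1+R_2$ is at least $-C|b|^2$. Moreover $|b|\le\sqrt{\vartheta/\tau}\min(1,|R|)$. Thus $\log(R_1+R_2)$ has bounded volatility and drift bounded below on $[0,t]$, and the origin is not reached.

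Hence $R_t\in\cC$ for all $t<T$. Since $R$ and $e$ have positive components, $|Y|=|R+we|\ge w$, and $\psi=1$.

\paragraph{The reserve is spent.}
Let $\mathcal E_i$ be the stochastic exponential of $-\eta_i\int\theta_i\cdot dW$. For $t<T$, $\theta$ is bounded on $[0,t]$, so $\mathcal E_i(t)$ defines a probability $\Q_i$ on $\mathcal F_t$. Let $\Q$ be any of $\PP,\Q_1,\Q_2$, and let $C'$ denote constants that may depend on all parameters. Under $\Q$, the drift of $x$ is at most $C'(|x|+1/\tau)$ and its volatility is at most $C'\tau^{-1/2}$. Gronwall's lemma gives
\begin{equation}\label{eq:mom}
\|x_t\|_{L^l(\Q)}\le C'_l(1+|\log\tau|)\qquad\text{for every }l<\infty .
\end{equation}
The change of measure to $\Q_i$ adds $\eta_i\theta_{im}b$ to the drift of $R$. This is allowed in Lemma~\ref{lem:fields}, so \eqref{eq:super} is a local supermartingale under $\Q$. By \eqref{eq:mom}, $\int_0^T\E^\Q[\varpi]dt<\infty$. Consequently,
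\begin{equation}\label{eq:energy}
\sup_{t<T}\E^\Q\int_0^t|b|^2ds<\infty .
\end{equation}
Note that $|z|+|\theta|\le C'(1+|b|)$. With $\Q=\PP$, this shows that the $(u_i,z_i)$ are square integrable, hence strategies, and that $x$ and $R$ have limits at $T$. With $\Q=\Q_i$, it shows that $\E[\mathcal E_i(t)\log\mathcal E_i(t)]$ is bounded. So $\mathcal E_i$ is uniformly integrable, and $\Q_i$ extends to $\mathcal F_T$ with the positive density $\mathcal E_i(T)$.

By \eqref{eq:super}, $\Psi(R)$ is almost surely bounded on $[0,T)$, so $R_T\in\cC\cup\{0\}$. If $R_T\in\cC$, then $v^n(R_T)\ne0$ for some $n$. But $\tau|x_t|\to0$, and $\one_{\{n(t)=n\}}/\tau$ is not integrable near $T$. By \eqref{eq:b} we would have $\int_0^T|b|^2dt=\infty$, which has probability zero by \eqref{eq:energy}. Therefore
\[
R_T=0\qquad\text{almost surely.}
\]

\paragraph{Verification.}
Define
\[
\cV_i(t)=\int_0^t\Big(\Pi_i(x)-\frac{k_i}2u_i^2-\frac{\ell_i}2(z_i-\sigma_i)^2\Big)ds+\widetilde V_i(t,x_t)-Y_i(t).
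\]
Since $\psi=1$, the definitions of $\Delta$ and $E$ give $d\cV_i=\theta_i\cdot dW+\frac12\eta_i|\theta_i|^2dt$. On almost every path, $\chi=1$ and $f=0$ for $t$ close to $T$, and $Y\to0$. Thus $\cV_i(T)=P_i$. Moreover $\cV(0)=\widehat J-R_0$, where $\widehat J=U(0,x(0))$. Hence $\mathcal E_i(T)=e^{-\eta_i(P_i-\cV_i(0))}$, which is condition i) of Theorem~\ref{thm:ver}.

By \eqref{eq:ric} and the definition of $\beta$, the process $p=Gx+g+r$ satisfies
\[
dp_i=-\partial_i\Pi_i(x)\,dt+Z_i\cdot(dW+\eta_i\theta_i\,dt),\qquad p_i(T)=\lambda .
\]
The process $Z$ is bounded, by Sub-step 3.3. By \eqref{eq:mom}, $\int_0^T|x|dt$ has all moments under $\Q_i$. So ii) holds. Condition iii) is a rearrangement of \eqref{eq:z}. We have obtained a Nash equilibrium with payoff $\widehat J-R_0$.

\paragraph{End of the proof.}
For part 1, use choice (A) with $\delta\le\varepsilon$ and $2\delta T^{1/4}\le\varepsilon\min_i\ell_i$. Before $T-\varepsilon$ we have $b=0$, so \eqref{eq:D} and \eqref{eq:z} give $|z_i|\le2\sigma_i+\varepsilon$. The drift of $R_1+R_2$ is at least $-C|b|^2$ and $R_T=0$, so $|R_0|\le C\,\E\int_0^T|b|^2dt$. By \eqref{eq:approx} and Lemma~\ref{lem:fields} i), $|z|\ge c|b|-C$. Since $d\jb S=|z|^2dt$, the bound on the price variance follows.

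For part 2, use choice (B). Then $\widehat J=V^\lambda-\mu Te$ with $\mu=C_L\delta$. For small $\delta$, we have $R_0=R-\mu Te\in\cC$ for every $R\in\mathcal Y$, and the resulting payoff is $V^\lambda-R$. The mean of $x$ solves $\frac d{dt}\E[x]=\mathsf K^{-1}(G\E[x]+g+\E[r])$ with $|r|\le\delta$. Hence $|\E[S_T]-S_T^\circ|\le C\delta$. \qed

\section{The effect of the contract size}\label{sec:size}

\subsection{The risk premium: proof of Corollary \ref{cor:premium}}
In a market that is symmetric and at rest, the riskless path is $x_1=x_2=x_1(0)+y$, where $k\ddot y=\omega y$, $y(0)=0$ and $k\dot y(T)=\lambda$. Thus $S^\circ=s_0$. As $k\to\infty$, we have $y=\lambda t/k+O(k^{-2})$ in $C^1$. Therefore
\[
g_*=\int_0^T\Big(q_0y-\frac k2\dot y^2\Big)dt=\frac{\lambda T(q_0T-\lambda)}{2k}+O(k^{-2}),
\]
which is positive for large $k$.

The sector with $s_-=1/4$ and $s_+=4$ is admissible. Fix a large $k\ge k_0$. Let $\mathcal Y$ be a compact neighbourhood, within this sector, of the segment $\{(g_*+s,g_*-s):|s|\le g_*/2\}$. For $F=\lambda s_0+s$, indifference of both players means that $J=V^\lambda-R$ with
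\[
R=(g_*+s,\,g_*-s)+V^0-J^0 .
\]
For small $\sigma$ this vector lies in $\mathcal Y$, for all $|s|\le g_*/2$. Part 2 of Theorem~\ref{thm:main}, with $\varepsilon\le g_*/(4\lambda)$, provides the equilibrium. The values $s=\pm g_*/2$ give premia of opposite signs. \qed

\subsection{Small contracts: proof of Theorem \ref{thm:small}}
For a pair of strategies with finite payoffs, let $\cV_i(t)=-\eta_i^{-1}\log\E[e^{-\eta_iP_i}\mid\mathcal F_t]$. Martingale representation gives
\[
d\cV_i=\theta_i\cdot dW+\tfrac12\eta_i|\theta_i|^2dt,\qquad\cV_i(0)=J_i,\quad\cV_i(T)=P_i .
\]
Under $d\Q_i=e^{-\eta_i(P_i-J_i)}d\PP$, the process $W+\eta_i\int\theta_idt$ is a Brownian motion.

\paragraph{Part 1.}
Suppose that for each $i$ there is $s=s_i\in(0,1)$ such that, with $\upsilon=1/\eta_i-s/\eta_j$,
\begin{equation}\label{eq:S}
s\omega_j<4\omega_i,\qquad(1+s)^2\lambda^2<s\ell_j\upsilon,\qquad s^2\lambda^2<\ell_i\upsilon .
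\end{equation}
This holds for small $|\lambda|$, which defines $\lambda_0$. In the special case of the theorem it holds with $s=1/3$ whenever $|\lambda|<\lambda_c/\sqrt2$.

Fix an $\varepsilon$-Nash equilibrium and a player $i$. Let $P_i^0$ be the profit of the zero strategy against $\alpha_j$, and let
\[
A=\int_0^T\Big(\omega_i\big(x_i-x_i(0)\big)^2+\frac{k_i}2u_i^2+\frac{\ell_i}2z_i^2\Big)dt .
\]
For $\delta\in(0,1)$, the deviation $(1-\delta)\alpha_i$ has profit $P_i-\delta\Xi$, where $\Xi=P_i-P_i^0-(1-\delta)A$. The equilibrium property gives
\begin{equation}\label{eq:dev}
\E^{\Q_i}\big[e^{\eta_i\delta\Xi}\big]\ge e^{-\eta_i\varepsilon}.
\end{equation}
Under $\Q_i$, the drift of $\cV_i-s\cV_j$ is
\[
-\frac\upsilon2|\eta_i\theta_i|^2-\frac{s\eta_j}2\Big|\theta_j-\frac{\eta_i}{\eta_j}\theta_i\Big|^2 .
\]
Write $P_i-P_i^0-A=(P_i-sP_j)+(sP_j-P_i^0-A)$. Up to a constant, the terminal term in the second bracket is $\lambda((1+s)x_j-sx_i)(T)$. Expanding it under $\Q_i$, we get
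\[
P_i-P_i^0-A=J_i-sJ_j+\mathcal M_T-\int_0^T(\mathcal Q+\mathcal L)\,dt .
\]
Here $\mathcal M$ is a local $\Q_i$-martingale starting at $0$, whose integrand is linear in $(z,\theta)$. The function $\mathcal L$ is affine in $(x,u,z)$, and
\begin{align*}
\mathcal Q={}&\omega_ix_i^2+s\omega_j(x_j^2-x_ix_j)+\frac{k_i}2u_i^2+\frac{sk_j}2u_j^2+\frac{s\eta_j}2\Big|\theta_j-\frac{\eta_i}{\eta_j}\theta_i\Big|^2\\
&+\Big(\frac{s\ell_j}2z_j^2+(1+s)\lambda\eta_iz_j\theta_{ij}+\frac\upsilon2\eta_i^2\theta_{ij}^2\Big)
+\Big(\frac{\ell_i}2z_i^2-s\lambda\eta_iz_i\theta_{ii}+\frac\upsilon2\eta_i^2\theta_{ii}^2\Big).
\end{align*}
By \eqref{eq:S}, this quadratic form is positive definite. Hence, for all small $\delta$,
\[
\Xi\le J_i-sJ_j+C+\mathcal M_T-c\jb{\mathcal M}_T .
\]
Fix such a $\delta$ with $\eta_i\delta\le2c$. Then $\exp(\eta_i\delta(\mathcal M-c\jb{\mathcal M}))$ is a $\Q_i$-supermartingale, and \eqref{eq:dev} gives $J_i-s_iJ_j\ge-C(1+\varepsilon)$. Since $s_1s_2<1$, both payoffs are at least $-C(1+\varepsilon)$.

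Finally, $\sum_i\Pi_i/\omega_i=a\cdot x-(x_1-x_2)^2$. Jensen's inequality therefore gives
\[
\sum_i\frac{J_i}{\omega_i}\le\sum_i\frac{\E[P_i]}{\omega_i}\le C-c\,\E\int_0^T(|u|^2+|z|^2)\,dt .
\]
This bounds the payoffs from above, and it bounds $\E\jb S_T$.

\paragraph{Part 2.}
Let $\omega_1=\omega_2=0$, so that $G=0$, $\pi_i=\lambda$ and $\nabla V_i$ is constant. For $|\lambda|>\lambda_c$, use the construction of Section~\ref{sec:proof} with $\chi=1$, $f=0$, $r=0$ and $\zeta=0$, with $\delta$ small and $\mu$ large. Then $\Delta=\beta=Z=0$, and \eqref{eq:sys} is a forward equation with Lipschitz coefficients on each $[0,t]$, $t<T$. The fourth step applies unchanged.

Now let $|\lambda|<\lambda_c$. The constant strategies of the statement form an equilibrium by Theorem~\ref{thm:ver}, with $p_i=\lambda$, $\theta_{ii}=\lambda z_i$ and $\theta_{ij}=-\lambda z_j$. Uniqueness is obvious for $\lambda=0$, so let $\lambda\ne0$ and consider any equilibrium.

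Pathwise maximization gives $u_i=\lambda/k_i$. Perturb $z_i$ in a bounded direction $\varphi$, switched off when $|\int\varphi\,dW_i|+\int(z_i^2+|\theta_i|^2)dt$ reaches a given level. The change in $P_i$ is bounded, so we may differentiate. This gives $\E^{\Q_i}\int\varphi\,(\ell_i(z_i-\sigma_i)+\eta_i\lambda\theta_{ii})\,dt=0$. Hence
\begin{equation}\label{eq:foc}
\ell_i(z_i-\sigma_i)+\eta_i\lambda\theta_{ii}=0 .
\end{equation}
Let
\[
Y_i(t)=\cV_i(t)-\lambda(x_i-x_j)(t)+\int_0^t\Big(\frac{k_i}2u_i^2+\frac{\ell_i}2(z_i-\sigma_i)^2\Big)ds-c_i\tau ,
\]
and let $(b_{im})$ be the volatility matrix of $Y$. By \eqref{eq:foc}, $z_m=(1-\kappa_m)\sigma_m-\kappa_mb_{mm}/\lambda$. For suitable real constants $c_i$ and a linear map $\mathcal L$, it follows that
\begin{equation}\label{eq:bsde}
dY=\Big(\sum_md^m(b_{\cdot m})+\mathcal L(b)\Big)dt+b\,dW,\qquad Y_T=0 .
\end{equation}
We must show that $b=0$. The conditional Jensen inequality gives $Y_i\le C\tau$.

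For a lower bound, consider the drift of $Y_i-\kappa_jY_j$ under $\Q_i$. Its quadratic part is the sum of one form for each column of $b$. For column $j$, in the variables $A=b_{jj}$ and $B=b_{ij}+\kappa_jA$, the form is
\[
-\tfrac12\eta_iB^2+2\eta_i\kappa_jAB-\tfrac12\eta_j\kappa_j(1-\kappa_j)A^2 .
\]
It is negative definite exactly when $4\eta_i\kappa_j<\eta_j(1-\kappa_j)$, that is, when $|\lambda|<\lambda_j$. For column $i$, in the variables $A=b_{ii}$ and $B=b_{ji}+\kappa_iA$, the form is
\[
-\tfrac12\eta_i(1-\kappa_i)(1+2\kappa_i\kappa_j)A^2+\eta_i\kappa_j(1-\kappa_i)AB-\tfrac12\eta_j\kappa_jB^2 .
\]
It is negative definite because $\eta_i\kappa_j<\eta_j$.

So the drift is at most $C-c|b|^2$. For small $c'>0$, the process $\exp(c'(Y_i-\kappa_jY_j+C\tau))$ is then a positive $\Q_i$-supermartingale with terminal value $1$. Therefore $Y_i-\kappa_jY_j\ge-C\tau$ for both $i$. As $\kappa_1\kappa_2<1$, we conclude that $|Y|\le C\tau$.

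By \eqref{eq:bsde}, the drift of $|Y|^2$ under $\PP$ is at least $|b|^2-C|Y|(|b|^2+|b|)$. On an interval $[T-h,T]$, with $h$ depending only on the model, this is at least $\frac12|b|^2-C|Y|^2$. Since $Y$ is bounded and $Y_T=0$, Gronwall's lemma gives $Y=0$ and $b=0$ on this interval. We repeat the argument with $T-h$ in place of $T$, and reach time $0$ in finitely many steps. \qed

\appendix

\section{Proof of Theorem \ref{thm:ver} (Verification Theorem)}\label{app:ver}
Condition i) gives $J_i=J$. Consider a deviation with profit $P_i'$ and finite payoff. Let $\hat u,\hat z,\hat x$ be the resulting changes in $u_i,z_i,x_i$. Set
\[
A=\int_0^T\Big(\omega_i\hat x^2+\frac{k_i}2\hat u^2+\frac{\ell_i}2\hat z^2\Big)dt,\qquad
\mathcal M=\int p_i\hat z\,dW_i^\Q+\int\hat x\,Z_i\cdot dW^\Q .
\]
It\^o's formula for $p_i\hat x$, together with ii) and iii), gives
\[
\lambda\hat x(T)=\int_0^T\big(k_iu_i\hat u-\hat x\,\partial_i\Pi_i+\ell_i(z_i-\sigma_i)\hat z\big)dt+\mathcal M_T .
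\]
Hence $P_i'-P_i=\mathcal M_T-A$, and
\begin{equation}\label{eq:gap}
\E\big[e^{-\eta_iP_i'}\big]=e^{-\eta_iJ}\,\E^\Q\big[e^{\eta_i(A-\mathcal M_T)}\big]<\infty .
\end{equation}

We show that $\mathcal M$ is a true $\Q$-martingale. With $p^*=\sup_t|p_i|$, we have $\jb{\mathcal M}_T\le C(1+p^*)^2A$. If $A>y\ge1$ and $A-\mathcal M_T\le y/2$, then $\mathcal M_T\ge y/4+A/4$. Therefore
\[
\Q(A>y)\le\Q(A-\mathcal M_T>y/2)+\Q(p^*>y^{1/4})+\Q\big(\mathcal M_T\ge y/4+cy^{-1/2}\jb{\mathcal M}_T\big).
\]
The first term decays exponentially, by \eqref{eq:gap}. The second decays faster than any power, by ii). The third is at most $e^{-c\sqrt y/2}$, by the exponential supermartingale inequality. So $\E^\Q[A]<\infty$, and the Cauchy--Schwarz inequality gives $\E^\Q\jb{\mathcal M}_T^{1/2}<\infty$. Thus $\E^\Q[\mathcal M_T]=0$. Jensen's inequality in \eqref{eq:gap} now shows that the payoff of the deviation is at most $J-\E^\Q[A]\le J$. \qed

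\section{Proof of Lemma \ref{lem:fb}}\label{app:fb}
Constants here depend only on $K$ and $T$. Start the system at a time $t_0$, and put $\tau_0=T-t_0$ and $I_t=\int_{t_0}^t\mathsf n^2$. Then $e^{I_t}\le e^K(\tau_0/\tau)^{1/20}$. On progressive pairs, use the norm
\[
\|(r,\zeta)\|^2=\E\int_{t_0}^Te^{6I_t}\big(\mathsf n^2|r|^2+|\zeta|^2\big)dt .
\]
Given a pair of finite norm, solve the forward equation on $[t_0,T)$. Then let $(r',\zeta')$ solve the backward equation with the known driver $\beta(t,X,r,\zeta)$. The hypotheses give $\E\int e^{6I}|\beta|^2\mathsf n^{-2}dt<\infty$, and $\int_t^Te^{-6I}\mathsf n^2\le e^{-6I_t}/6$. By the Cauchy--Schwarz inequality, $r'$ is well defined and $e^{6I_t}\E|r'_t|^2\to0$ as $t\to T$.

Compare two inputs and two initial values. The forward equation gives
\[
\frac d{dt}\E|\widehat X|^2\le\E\big[7\mathsf n^2|\widehat X|^2+4\mathsf n^2|\hat r|^2+4K^2|\hat\zeta|^2\big],
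\]
so $\E|\widehat X_t|^2\le e^{7I_t}\big(\E|\widehat X_{t_0}|^2+4K^2\|(\hat r,\hat\zeta)\|^2\big)$. Since $\mathsf n^{-2}\le20\tau$, Young's inequality gives
\[
2|\hat r'||\hat\beta|\le5\mathsf n^2|\hat r'|^2+\tfrac12\big(\mathsf n^2|\hat r|^2+|\hat\zeta|^2\big)+20\epsilon^2\tau^{1/2}|\widehat X|^2 .
\]
Apply It\^o's formula to $e^{6I}|\hat r'|^2$, and use $\int_{t_0}^T\tau^{1/2}e^{13I}dt\le C\tau_0^{3/2}$. We obtain
\[
\E|\hat r'_{t_0}|^2+\|(\hat r',\hat\zeta')\|^2\le\tfrac12\|(\hat r,\hat\zeta)\|^2+C\epsilon^2\tau_0^{3/2}\big(\E|\widehat X_{t_0}|^2+\|(\hat r,\hat\zeta)\|^2\big).
\]
In the same way, the bound on $\beta(t,X,0,0)$ gives
\[
\E|r'_{t_0}|^2+\|(r',\zeta')\|^2\le\tfrac12\|(r,\zeta)\|^2+C\epsilon^2\tau_0^{3/2}.
\]
For small $\epsilon$, the map is therefore a contraction, for every $t_0$ and every square integrable initial value.

Let $\mathsf r(t_0,X)$ be the initial value of $r$ when the system starts from the deterministic point $X$. By the two estimates, $\mathsf r(t,\cdot)$ is bounded by $C\epsilon\tau^{3/4}$ and is Lipschitz with the same constant. Uniqueness, and approximation of $X_t$ by simple random variables, give $r_t=\mathsf r(t,X_t)$ along the solution started at time $0$. This proves the bound on $r$.

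For $t<s<T$, the Lipschitz property gives
\[
\E\big[|r_s-\E[r_s|\mathcal F_t]|^2\,\big|\,\mathcal F_t\big]\le C\epsilon^2\tau^{3/2}\,\E\big[|X_s-\E[X_s|\mathcal F_t]|^2\,\big|\,\mathcal F_t\big].
\]
Divide by $s-t$ and let $s\downarrow t$. Lebesgue's differentiation theorem gives $|\zeta_t|\le C\epsilon\tau^{3/4}|\Sigma_t|$ almost everywhere. Since $\tau|\Sigma|^2\le\tau\mathsf n^2\le K+1$, the bound on $\zeta$ follows. \qed

\end{document}
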